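# Approximate Quasi-Equilibria without Lower Semicontinuity, and Levitin–Polyak Well-Posedness under Jointly Convex Constraints of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector quasi-equilibrium problems on a compact convex set, with the usual continuity and convexity assumptions on the bifunction. The constraint map sends the set into itself, has nonempty values and has a convex graph. In finite dimensions, and more generally for constraints of finite rank, we prove that exactly feasible $\epsilon$-solutions exist for every $\epsilon>0$. No semicontinuity of the constraint map and no constraint qualification are needed. A functional constraint may be added if it defines a nonempty invariant convex set. The result fails for constraints of infinite rank, and exact solutions can be absent on every finite-dimensional compact convex set that is not a polytope. For closed constraint maps in this class, we characterize when all problems are Levitin–Polyak well-posed: lower semicontinuity is required only along the fixed point set. For scalar convex problems in finite dimensions, well-posedness guarantees subsequential convergence of a barrier method on a suitable face, but not of exterior penalty methods.

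## 1. Introduction

A problem is called well-posed when its approximate solutions accumulate at true solutions. The notion goes back to Tykhonov [1] and, for constrained problems, to Levitin and Polyak [2]. It was adapted in [3, 4] to functional constraints, with penalty methods in view. Peng, Wang and Wu [5] defined four types of Levitin–Polyak (LP) well-posedness for vector quasi-equilibrium problems, in which the feasible set $S(x)$ depends on the unknown $x$. Their approximate solutions satisfy $x\in S(x)$ exactly. Their criteria in terms of the Kuratowski measure [5, Theorems 3.2 and 3.3] assume that $S$ is lower semicontinuous and leave the existence of approximate solutions to be verified.

Lower semicontinuity is also the standard hypothesis of the existence theory begun by Debreu [6] and Shafer and Sonnenschein [7]. The finite-dimensional theorems of [8, 9] weaken upper semicontinuity but retain it. It is usually checked through a Slater condition at every $x$, and it can fail for a single second-order cone constraint. Rosen [10] avoided it for games in which all players share one convex constraint. Bongarti and Hintermüller [11] proposed convexity of the graph as a substitute in existence theorems for exact equilibria. Penalty methods are analyzed under constraint qualifications in [12, 13], and penalized games with possibly infeasible constraints are studied in [14].

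We ask what convexity of the graph gives by itself. Our main result, Theorem 3.1, is an existence theorem with no topological assumption on $S$. On a compact convex subset of $\mathbb R^n$, every self-map with nonempty values and convex graph admits exactly feasible $\epsilon$-solutions, for every bifunction satisfying the usual assumptions. The theorem also covers constraints that involve finitely many linear functionals on an infinite-dimensional space. It yields $\epsilon$-equilibria of generalized games with both shared and player-specific jointly convex constraints, provided that each player always has a feasible reply.

In Section 4 we deduce a necessary and sufficient form of the lower semicontinuity hypothesis of [5] for closed maps of this class. We also show that, among compact convex sets in $\mathbb R^n$, only polytopes always guarantee exact solutions. Section 5 treats penalty methods. It shows that the main theorem cannot be reached by taking limits of exterior penalty solutions, since these may stay away from all exactly feasible approximate solutions.

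The proof starts by passing to a minimal invariant face, in the spirit of the facial reduction of Borwein and Wolkowicz [15]. This does not restore lower semicontinuity. The key step is an estimate that keeps regularized solutions away from the boundary of that face. It is modeled on the boundedness of super-eigenspaces in the nonlinear Perron–Frobenius theory of Gaubert and Gunawardena [16], who work on the positive orthant. Here the face is an arbitrary finite-dimensional compact convex set.

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be locally convex Hausdorff spaces. Let $X_1\subset X$ be nonempty, compact, convex and metrizable, with metric $d$. Let $g$ be a continuous map from $X_1$ to a metric space $(Z,d_Z)$, and let $K\subset Z$ be closed. Throughout, $S:X_1\to2^{X_1}$ has nonempty values, and
$$X_0=\{x\in X_1:g(x)\in K\},\qquad X_2=\{x\in X_1:x\in S(x)\}.$$
A set-valued map is *closed* if its graph is closed.

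For $x\in X_1$, let $C(x)\subset Y$ be a pointed closed convex cone. Let $e:X_1\to Y$ be continuous with $e(x)\in\operatorname{int}C(x)$. Given $f:X_1\times X_1\to Y$, the problem of [5] is

$$\text{find }x\in X_0\cap X_2\text{ such that }f(x,y)\notin-\operatorname{int}C(x)\quad\forall y\in S(x).\tag{VQEP}$$

Its solution set is denoted by $\Omega$. We call the data $(f,C,e)$ *admissible* if:

- **(A1)** $f$ is continuous and $f(x,x)=0$ for all $x$;
- **(A2)** the map $W(x)=Y\setminus(-\operatorname{int}C(x))$ is closed;
- **(A3)** $x\notin\operatorname{conv}P(x)$ for all $x$, where $P(x)=\{y\in X_1:f(x,y)\in-\operatorname{int}C(x)\}$.

The data are *scalar* if $Y=\mathbb R$, $C\equiv\mathbb R_+$ and $e\equiv1$. Given (A1), condition (A3) holds if $f(x,\cdot)$ is $C(x)$-convex, or if the data are scalar and $f(x,\cdot)$ is quasiconvex.

The assumptions on the constraints are as follows.

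- **(S1)** There are a continuous linear map $L:X\to\mathbb R^n$ and a convex set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ such that $S(x)=\{y\in X_1:(Lx,Ly)\in\Gamma\}$.
- **(S2)** $X_0$ is nonempty and convex, and $S(X_0)\subset X_0$.

Under (S1) we say that the constraints are *jointly convex of finite rank*. The set $\Gamma$ need not be closed. If $X=\mathbb R^n$, then (S1) says exactly that the graph of $S$ is convex. Condition (S2) is automatic if $X_0=X_1$.

**Definition 2.1** ([5]). A sequence $\{x_k\}\subset X_2$ is an *LP approximating solution sequence* if there are $\epsilon_k\ge 0$ with $\epsilon_k\to0$ such that $d(x_k,X_0)\le\epsilon_k$ and
$$f(x_k,y)+\epsilon_ke(x_k)\notin-\operatorname{int}C(x_k)\quad\forall y\in S(x_k).$$
(VQEP) is *LP well-posed* if $\Omega\neq\emptyset$ and every such sequence has a subsequence converging to a point of $\Omega$.

**Remark 2.1.** This is type I in [5]. The generalized types use $d_Z(g(x_k),K)$ in place of $d(x_k,X_0)$. By compactness, either distance tends to zero exactly when all cluster points lie in $X_0$. Type II also requires $y_k\in S(x_k)$ with $f(x_k,y_k)-\epsilon_ke(x_k)\in-C(x_k)$, and $y_k=x_k$ satisfies this. Thus the four types coincide for admissible data.

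On $X_2$, the gap function of [5] can be written as
$$\phi(x)=\min\{\epsilon\ge0:\ f(x,y)+\epsilon e(x)\notin-\operatorname{int}C(x)\ \ \forall y\in S(x)\}.$$
The set on the right is a closed half-line. Hence $\Omega=\{x\in X_0\cap X_2:\phi(x)=0\}$. The LP approximating solution sequences are the sequences in $X_2$ with $d(x_k,X_0)\to0$ and $\phi(x_k)\to0$.

We need the following form of the theorem of Shafer and Sonnenschein [7], and include its proof.

**Lemma 2.1.** *Let the data be admissible and let $Q\subset X_1$ be nonempty, compact and convex. Let $H:Q\to2^Q$ be closed and lower semicontinuous, with nonempty convex values. Then there is $x\in H(x)$ with $P(x)\cap H(x)=\emptyset$.*

*Proof.* Suppose that $P(x)\cap H(x)\ne\emptyset$ at every point of the compact set $Q_0=\{x:x\in H(x)\}$. The graph of $P$ is open by (A1) and (A2), and $H$ is lower semicontinuous. So there are relatively open sets $O_1,\dots,O_m$ covering $Q_0$, and compact convex sets $V_i\subset Q$, such that
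$$V_i\subset P(x)\quad\text{and}\quad H(x)\cap V_i\neq\emptyset\qquad\forall x\in O_i.$$
Take a continuous partition of unity $\alpha_0,\dots,\alpha_m$ subordinate to $Q\setminus Q_0,O_1,\dots,O_m$. Put
$$\Phi(x)=\alpha_0(x)H(x)+\sum_{i\ge1,\ \alpha_i(x)>0}\alpha_i(x)\,(H(x)\cap V_i).$$
This map is closed and has nonempty convex values contained in $H(x)$. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $x$. Then $x\in Q_0$, so $\alpha_0(x)=0$ and $x\in\operatorname{conv}P(x)$. This contradicts (A3). ∎

## 3. Existence of LP approximating solution sequences for (VQEP)

Let $D\subset\mathbb R^n$ be nonempty, compact and convex. Let $R:D\to2^D$ have nonempty values and a convex graph, so that
$$tR(u)+(1-t)R(v)\subset R(tu+(1-t)v)\qquad(u,v\in D,\ 0\le t\le1).\tag{3.1}$$

We use the basic facts on faces and relative interiors in [17, Sections 6 and 18]. The smallest face of $D$ containing $u$ is denoted by $F_u$. It is compact, and $u\in\operatorname{ri}F_u$. A face $E$ is *invariant* if it is nonempty and $R(E)\subset E$. Since $D$ is invariant, we can fix an invariant face $F$ of least dimension.

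For $u,v\in F$ define
$$w(u,v)=\max\{t\in[0,1]:u\in tv+(1-t)F\}.$$
This is the largest weight that $v$ can have in a convex decomposition of $u$. Every smaller weight is also possible, and $w(u,v)>0$ if and only if $v\in F_u$.

Balls below are closed Euclidean balls in the affine hull of $F$. Fix $u_0\in\operatorname{ri}F$ and $r>0$ with $B(u_0,r)\subset F$, and put
$$h(u)=w(u,u_0).$$
Then $1-h(u)$ is the gauge of $F-u_0$ at $u-u_0$. Hence $h$ is continuous on $F$ and positive exactly on $\operatorname{ri}F$. Moreover $B(u,rh(u))\subset F$.

**Lemma 3.1.** *Let $u,v,v'\in F$.*

(i) $w(u,v')\ge w(u,v)\,w(v,v')$.

(ii) $w(u,\tfrac12(v+v'))\ge\min\{w(u,v),w(u,v')\}$.

(iii) *If $u\in\operatorname{ri}F$, then* $w(u,v)\ge \dfrac{rh(u)}{rh(u)+|u-v|}$.

(iv) *If $v'\in R(v)$, there is $u'\in R(u)$ with $w(u',v')\ge w(u,v)$.*

(v) *If $E$ is a face of $F$ and $R(u)\subset E$, then $R(F_u)\subset E$.*

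*Proof.* Part (i) follows by substituting one convex decomposition into another. Part (ii) follows by averaging two decompositions with the same weight.

For (iii), let $v\ne u$. The segment from $v$ to $u$ can be prolonged within $F$ by the length $rh(u)$, which gives the stated weight.

For (iv), write $u=tv+(1-t)z$ with $t=w(u,v)$ and $z\in F$. Choose $z'\in R(z)\subset F$. By (3.1), $u'=tv'+(1-t)z'$ belongs to $R(u)$.

For (v), let $v\in F_u$ and $v'\in R(v)$. Part (iv) gives $u'\in E$ with $w(u',v')>0$. Since $E$ is a face, $v'\in E$. ∎

The next lemma is the key estimate.

**Lemma 3.2.** *For $0<\theta\le1$, let*
$$U_\theta=\{u\in\operatorname{ri}F:\ w(u,u')\ge\theta\ \ \forall u'\in R(u)\}.$$
*There is $\delta>0$ such that $h(u)\ge\delta$ for all $u\in U_\theta$.*

*Proof.* First we show that for each $v\in F$ there is $\kappa(v)>0$ such that
$$h(u)\ge\kappa(v)\,w(u,v)\qquad\forall u\in U_\theta.\tag{3.2}$$
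We use downward induction on $\dim F_v$. If $F_v=F$, Lemma 3.1(i) allows us to take $\kappa(v)=h(v)$.

Suppose that $F_v\ne F$. By the choice of $F$, the face $F_v$ is not invariant. Lemma 3.1(v) therefore gives $v'\in R(v)\setminus F_v$. Let $m=\frac12(v+v')$. The face $F_m$ contains both $v$ and $v'$, so $\dim F_m>\dim F_v$.

Given $u\in U_\theta$, choose $u'\in R(u)$ as in Lemma 3.1(iv). Then
$$w(u,v')\ge w(u,u')\,w(u',v')\ge\theta\,w(u,v).$$
Lemma 3.1(ii) gives $w(u,m)\ge\theta w(u,v)$. Thus (3.2) holds with $\kappa(v)=\theta\kappa(m)$.

Now combine (3.2) with Lemma 3.1(iii). Since $h(u)>0$, we may cancel it, and we obtain
$$rh(u)+|u-v|\ge r\kappa(v)\qquad\forall u\in U_\theta,\ v\in F.\tag{3.3}$$
If the lemma were false, compactness would give $u_k\in U_\theta$ with $h(u_k)\to0$ and $u_k\to v\in F$. This contradicts (3.3) for that fixed $v$. ∎

No uniform lower bound on $\kappa$ was used. This is what allows $R$ to be discontinuous on the boundary of $F$.

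**Proposition 3.1.** *Let $T:\operatorname{ri}F\to2^F$ have nonempty compact convex values and be continuous in the Hausdorff metric. Suppose that, for some $\theta\in(0,1]$,*
$$w(v,v')\ge\theta\qquad\forall u\in\operatorname{ri}F,\ v\in T(u),\ v'\in R(u).\tag{3.4}$$
*Then there is a Hausdorff continuous map $\widehat T$ on $F$, with nonempty compact convex values contained in $\operatorname{ri}F$, such that*
$$u\in\widehat T(u)\quad\Longrightarrow\quad u\in\operatorname{ri}F\ \text{ and }\ \widehat T(u)=T(u).$$
*If $T$ is single-valued, so is $\widehat T$.*

*Proof.* Let $u\in\operatorname{ri}F$ and $v\in T(u)$. By (3.4), $R(u)\subset F_v$. Lemma 3.1(v) gives $R(F)\subset F_v$, so $F_v$ is invariant and equals $F$. Thus $T(u)\subset\operatorname{ri}F$.

By Lemma 3.2, choose $\delta\in(0,\frac12]$ with $h\ge\delta$ on $U_{\theta/2}$. Take a continuous $\tau:F\to[0,1]$ that equals $1$ where $h\le\delta/2$ and $0$ where $h\ge\delta$. Define
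$$\widehat T(u)=(1-\tau(u))T(u)+\tau(u)u_0\qquad(u\in\operatorname{ri}F),$$
and let $\widehat T(u)=\{u_0\}$ on the relative boundary. This map is Hausdorff continuous and has values of the required kind.

Let $u\in\widehat T(u)$. Then $u\in\operatorname{ri}F$ and $u=(1-\tau(u))v+\tau(u)u_0$ for some $v\in T(u)$. If $\tau(u)\ge\frac12$, then $h(u)\ge\frac12$. Otherwise $w(u,v)\ge\frac12$, and (3.4) and Lemma 3.1(i) give $u\in U_{\theta/2}$. In both cases $h(u)\ge\delta$, so $\tau(u)=0$. ∎

**Theorem 3.1.** *Assume (S1) and (S2), and let the data be admissible. For every $\epsilon>0$ there is $x\in X_0$ such that*
$$x\in S(x)\qquad\text{and}\qquad f(x,y)+\epsilon e(x)\notin-\operatorname{int}C(x)\quad\forall y\in S(x).$$
*Equivalently, $X_0\cap X_2\neq\emptyset$ and $\inf_{X_0\cap X_2}\phi=0$. In particular, LP approximating solution sequences of all four types exist.*

*Proof.* Put $D=L(X_0)$ and $R(u)=\{v\in D:(u,v)\in\Gamma\}$. By (S1) and (S2), $R$ has a convex graph and nonempty values, and
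$$S(x)=\{y\in X_0:Ly\in R(Lx)\}\qquad\forall x\in X_0.$$
Choose $F$ as above.

By (A2), the graph of $x\mapsto\operatorname{int}C(x)$ is open. By continuity and compactness there is $\eta\in(0,1)$ such that
$$f(x,y)-f(x,(1-\eta)y+\eta z)+\epsilon e(x)\in\operatorname{int}C(x)\qquad\forall x,y,z\in X_1.\tag{3.5}$$

*Step 1: regularization.* By Lemma 3.1(iv), every point of $R(v)$ lies within $(1-w(u,v))\operatorname{diam}F$ of $R(u)$. With Lemma 3.1(iii), this shows that $\operatorname{cl}R$ is Hausdorff continuous on $\operatorname{ri}F$.

For $u,v\in\operatorname{ri}F$, (3.1) shows that each of $R(u)$ and $R(v)$ contains a translate of a positive multiple of the other. Their affine hulls are therefore parallel and have the same dimension. Consequently the centroid $c(u)$ of $\operatorname{cl}R(u)$, taken in its affine hull, is continuous on $\operatorname{ri}F$. Put
$$T(u)=(1-\eta)\operatorname{cl}R(u)+\eta\,c(u).$$
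Since $c(u)\in\operatorname{ri}R(u)$, we have $T(u)\subset\operatorname{ri}R(u)\subset R(u)$.

Minkowski's centroid inequality [18, Section 34] says that a compact convex set $V$ of dimension $j$ with centroid $c$ satisfies $c-V\subset j(V-c)$. It gives $w(c(u),v')\ge1/(n+1)$ for all $v'\in R(u)$. Thus (3.4) holds with $\theta=\eta/(n+1)$. Let $\widehat T$ be given by Proposition 3.1.

*Step 2: lifting to $X$.* Put
$$Q=\{x\in X_0:Lx\in F\},\qquad H(x)=\{y\in Q:Ly\in\widehat T(Lx)\}.$$
The map $H$ is closed and has nonempty convex values.

To check lower semicontinuity, let $x_k\to x$ in $Q$ and $y\in H(x)$. Choose $v_k\in\widehat T(Lx_k)$ with $v_k\to Ly$. Since $Ly\in\operatorname{ri}F$, Lemma 3.1(iii) gives $t_k:=w(v_k,Ly)\to1$. Write $v_k=t_kLy+(1-t_k)Lz_k$ with $z_k\in Q$. The points $t_ky+(1-t_k)z_k$ belong to $H(x_k)$ and converge to $y$.

*Step 3: conclusion.* Lemma 2.1 gives $x\in H(x)$ with $P(x)\cap H(x)=\emptyset$. The point $u=Lx$ is a fixed point of $\widehat T$. Hence $\widehat T(u)=T(u)\subset R(u)$, and $x\in S(x)$.

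Choose $z\in Q$ with $Lz=c(u)$. For $y\in S(x)$, the point $y'=(1-\eta)y+\eta z$ belongs to $H(x)$. If $f(x,y)+\epsilon e(x)\in-\operatorname{int}C(x)$, then (3.5) gives $f(x,y')\in-\operatorname{int}C(x)$. This contradicts $P(x)\cap H(x)=\emptyset$. ∎

We now apply the theorem to games in which player $i\in\{1,\dots,N\}$ minimizes $J_i(\cdot,x_{-i})$ over $S_i(x)$. An *exactly feasible $\epsilon$-equilibrium* is a point $x$ such that, for all $i$,
$$x_i\in S_i(x)\qquad\text{and}\qquad J_i(x)\le J_i(y_i,x_{-i})+\epsilon\quad\forall y_i\in S_i(x).$$

**Corollary 3.1.** *In each of the following cases, if $S_i(x)\neq\emptyset$ for all $i$ and all $x\in X_1$, then an exactly feasible $\epsilon$-equilibrium exists for every $\epsilon>0$.*

(i) *The shared constraint $X_1\subset\mathbb R^n=\prod_i\mathbb R^{n_i}$ is nonempty, compact and convex. The private constraints $A_i\subset\mathbb R^n$ are arbitrary convex sets, and*
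$$S_i(x)=\{y_i:(y_i,x_{-i})\in X_1\cap A_i\}.$$
*Each $J_i:\mathbb R^n\to\mathbb R$ is continuous, and convex in $x_i$.*

(ii) *$X_1$ is the set of mixed strategy profiles of a game with compact metric action spaces and continuous costs, and $J_i$ is the expected cost. The vector $Lx\in\mathbb R^n$ lists finitely many integrals of continuous functions against the individual strategies $x_j$. The constraints are $S_i(x)=\{y_i:L(y_i,x_{-i})\in A_i\}$, with $A_i\subset\mathbb R^n$ convex.*

*Proof.* Use the scalar data $f(x,y)=\sum_i[J_i(y_i,x_{-i})-J_i(x)]$. For (ii), apply Theorem 3.1 to $S=\prod_iS_i$ with the weak* topology.

For (i), put
$$S(x)=x+\frac1N\Big(\prod_iS_i(x)-x\Big).$$
Its graph is convex. Each of its points is an average of $N$ points $(y_i,x_{-i})\in X_1$, so $S(x)\subset X_1$. Also, $x\in S(x)$ exactly when $x_i\in S_i(x)$ for all $i$.

Apply Theorem 3.1 with $\epsilon/N$, and test with the point obtained from $x$ by replacing $x_i$ with $x_i+(y_i-x_i)/N$. Convexity gives $-\epsilon/N\le[J_i(y_i,x_{-i})-J_i(x)]/N$. ∎

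Neither joint convexity nor finite rank can be omitted from Theorem 3.1, even for closed $S$ and linear $f$.

**Example 3.1.** Let $X_0=X_1=[-1,1]$, $S(x)=\{y\in X_1:xy\le0\}$ and $f(x,y)=x-y$. The constraint is linear in each variable separately. Here $X_2=\{0\}$ and $\phi(0)=1$.

**Example 3.2.** Let $X$ be any infinite-dimensional Banach space, and let $\{b_k\}$ be a normalized basic sequence. Put
$$X_0=X_1=\Big\{\sum_{k\ge1}x_k2^{-k}b_k:\ x_k\ge0,\ \sum_kx_k\le1\Big\}.$$
This set is compact and convex. In the coordinates $x_k$, define
$$S(x)=\{y\in X_1:y_{k+1}=x_k\ \ \forall k\ge1\},\qquad f(x,y)=x_1-y_1.$$
The graph of $S$ is closed and convex, and $(0,x_1,x_2,\dots)\in S(x)$. A fixed point has constant summable coordinates, so $X_2=\{0\}$. Since $(1,0,0,\dots)\in S(0)$, we have $\phi(0)=1$.

## 4. Criteria and characterizations for LP well-posedness of (VQEP)

Theorem 3.1 lets us state criteria that assume the existence of neither solutions nor approximate solutions.

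**Theorem 4.1.** *Assume (S1) and (S2), let $S$ be closed, and let the data be admissible. Then (VQEP) is LP well-posed if and only if*
$$x_k\in X_2,\quad x_k\to x\in X_0,\quad\phi(x_k)\to0\qquad\Longrightarrow\qquad\phi(x)=0.\tag{4.1}$$

*Proof.* The set $X_2$ is compact. A sequence as in (4.1) is an LP approximating solution sequence, so well-posedness implies (4.1).

Conversely, every LP approximating solution sequence has a subsequence converging to a point of $X_0\cap X_2$. By (4.1), this point is in $\Omega$. Such a sequence exists by Theorem 3.1, so $\Omega\ne\emptyset$. ∎

**Theorem 4.2.** *Assume (S1) and (S2), and let $S$ be closed. The following are equivalent.*

(i) *The restriction of $S$ to $X_2$ is lower semicontinuous at each point of $X_0\cap X_2$.*

(ii) *(VQEP) is LP well-posed, and in particular solvable, for all admissible data.*

(iii) *(VQEP) is LP well-posed for all scalar data $f(x,y)=J(y)-J(x)$ with $J$ continuous and quasiconvex.*

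*Proof.* Assume (i), and let $x_k\to x$ be as in (4.1). For $y\in S(x)$, choose $y_k\in S(x_k)$ with $y_k\to y$. Then $f(x_k,y_k)+\phi(x_k)e(x_k)\in W(x_k)$. Passing to the limit gives $f(x,y)\in W(x)$. Thus $\phi(x)=0$, and Theorem 4.1 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. There are $x_k\in X_2$ converging to some $\bar x\in X_0\cap X_2$, a point $\bar y\in S(\bar x)$, and a continuous seminorm $q$ such that
$$q(y-\bar y)\ge1\qquad\forall k,\ \forall y\in S(x_k).$$
Put $J(y)=\min\{q(y-\bar y),1\}$. Then $J=1$ on $S(x_k)$, and this set contains $x_k$. Hence $\phi(x_k)=0$ and $J(\bar x)=1$. Since $J(\bar y)=0$, we have $\phi(\bar x)=1$. So (iii) fails. ∎

**Corollary 4.1.** *Assume (S1) and (S2), and let $S$ be closed. If $X_2$ is contained in a polytope $\Pi\subset X_1$, then (VQEP) is LP well-posed for all admissible data.*

*Proof.* We use the local structure of polytopes, as Gale, Klee and Rockafellar [19] do for convex functions. Let $x_k\to x$ in $\Pi$. Near $x$, the polytope agrees with a cone with vertex $x$. So $x_k=(1-t_k)x+t_kz_k$ with $z_k\in\Pi$, $t_k\in[0,1]$ and $t_k\to0$. For $y\in S(x)$ and any $z_k'\in S(z_k)$, the points $(1-t_k)y+t_kz_k'$ belong to $S(x_k)$ and converge to $y$. Now apply Theorem 4.2. ∎

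The next result determines the finite-dimensional domains on which one can always take $\epsilon=0$ in Theorem 3.1 when $S$ is closed.

**Theorem 4.3.** *Let $X_0=X_1\subset\mathbb R^n$ be nonempty, compact and convex. Let $S$ range over all self-maps of $X_1$ with nonempty values and closed convex graph. The following are equivalent.*

(i) *$X_1$ is a polytope.*

(ii) *For every $S$ and all admissible data, (VQEP) is LP well-posed.*

(iii) *For every $S$ and every linear functional $\ell$, the scalar problem with $f(x,y)=\ell(y-x)$ has a solution.*

*Proof.* Corollary 4.1 shows that (i) implies (ii), and (ii) implies (iii).

Suppose that $X_1$ is not a polytope. By a theorem of Klee [20], a compact convex set in $\mathbb R^n$ whose planar projections are all polytopes is itself a polytope. So some planar projection $E=\pi(X_1)$ has infinitely many extreme points. It suffices to construct an unsolvable problem $(S_0,\ell_0)$ on $E$. We can then take $S(x)=X_1\cap\pi^{-1}(S_0(\pi x))$ and $\ell=\ell_0\circ\pi$.

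Take a convergent sequence of distinct extreme points of $E$. Choose affine coordinates $(s,t)$ in which its limit is $(0,0)$ and $(0,1)\in\operatorname{int}E$. The function
$$\psi(s)=\min\{t:(s,t)\in E\}$$
is convex on an interval $I$ with $0\in\operatorname{int}I$. Near the origin, the boundary of $E$ is the graph of $\psi$. After passing to a subsequence and possibly reflecting $s$, we have extreme points $(s_k,\psi(s_k))$ with $s_k>0$ and $s_k\to0$.

Let $E_-=E\cap\{s\le0\}$ and
$$\chi(z)=\max\{\lambda\in[0,1]:z\in\lambda E_-+(1-\lambda)E\}.$$
The pairs $(z,\lambda)$ allowed here form a compact convex set. Thus $\chi$ is concave and upper semicontinuous, and $\chi=1$ on $E_-$.

We claim that $\chi(s,\psi(s))=0$ for $s>0$. Otherwise $(s,\psi(s))$ is a proper convex combination of two points of $E$ with abscissas $s'\le0$ and $s''>s$. Convexity then forces $\psi$ to be affine on $[s',s'']$. This contradicts the extremality of $(s_k,\psi(s_k))$ for large $k$.

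Choose $a>0$ with $[-a,a]\subset\operatorname{int}I$, and choose $M>\psi'_+(a)$. Define
$$\beta(z)=a(2\chi(z)-1),\qquad S_0(z)=\{(s,t)\in E:s\le\beta(z)\},\qquad\ell_0(s,t)=t-Ms.$$
The map $S_0$ has nonempty values and a closed convex graph. The unique minimizer of $\ell_0$ on $S_0(z)$ is $(\beta(z),\psi(\beta(z)))$. A solution must therefore have the form $z=(s,\psi(s))$ with $s=\beta(z)$. But $s\le0$ gives $\beta(z)=a$, and $s>0$ gives $\beta(z)=-a$. Hence there is no solution. ∎

**Remark 4.1.** The problems just constructed have exactly feasible $\epsilon$-solutions for every $\epsilon>0$. Their approximate solution sets have Kuratowski measure zero. Thus [5, Theorems 3.2 and 3.3] become false if lower semicontinuity is simply deleted, even for convex graphs. Theorem 4.2 gives the exact replacement in our setting. The results of [5] do not assume compactness or convexity, so they are not contained in ours.

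**Remark 4.2.** One cannot take $\epsilon=0$ in Corollary 3.1(i), even with closed constraints. With $S$ and $\ell$ as above, let one player choose $x\in X_1$ to minimize $|x-y|^2$, and let the other choose $y\in S(x)$ to minimize $\ell(y)$. An exact equilibrium would solve the problem of Theorem 4.3.

## 5. LP well-posedness and penalty methods

In this section $X_0=X_1\subset\mathbb R^n$, and the data are scalar and admissible. We begin with interior penalties.

Every bounded convex set $V$ admits, for some $\nu$, a $\nu$-self-concordant barrier $b$ on $\operatorname{ri}V$. We use the following standard properties [21, Chapter 4]. The function $b$ is strictly convex and tends to $+\infty$ at the relative boundary. Its restriction to an affine subspace meeting $\operatorname{ri}V$ is again a $\nu$-self-concordant barrier. For $y\in\operatorname{ri}V$ and $\zeta$ parallel to $V$, put $\|\zeta\|_y^2=b''(y)[\zeta,\zeta]$. Then:

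- **(B1)** $b'(y)(y'-y)\le\nu$ for all $y'\in\operatorname{cl}V$;
- **(B2)** $y+\zeta\in\operatorname{cl}V$ if $\|\zeta\|_y\le1$;
- **(B3)** $(b'(y+\zeta)-b'(y))\zeta\ge\|\zeta\|_y^2/(1+\|\zeta\|_y)$ if $y+\zeta\in\operatorname{ri}V$.

**Theorem 5.1.** *Let $S$ have a convex graph, and let $f(x,\cdot)$ be convex for every $x$. Let $F$ be an $S$-invariant face of $X_1$ of least dimension. Let $\mathcal B$ be a $\nu$-self-concordant barrier for $G=\{(x,y):x\in F,\ y\in S(x)\}$. For every $\mu>0$ there is $x_\mu$ with $(x_\mu,x_\mu)\in\operatorname{ri}G$ such that*
$$f(x_\mu,y)+\mu\big(\mathcal B(x_\mu,y)-\mathcal B(x_\mu,x_\mu)\big)\ge0\qquad\forall y\in\operatorname{ri}S(x_\mu).$$
*Every such point satisfies $x_\mu\in S(x_\mu)$ and $\phi(x_\mu)\le\nu\mu$. If (VQEP) is LP well-posed, all cluster points as $\mu\to0$ are solutions.*

*Proof.* By [17, Theorem 6.8], $(x,y)\in\operatorname{ri}G$ exactly when $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}S(x)$. For $x\in\operatorname{ri}F$, let $T(x)$ be the unique minimizer of $f(x,\cdot)+\mu\mathcal B(x,\cdot)$ on $\operatorname{ri}S(x)$.

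The map $T$ is continuous. Indeed, let $x_k\to x$ in $\operatorname{ri}F$. The projection from the affine hull of $G$ onto that of $F$ is open. So there are $y_k\to T(x)$ with $(x_k,y_k)\in\operatorname{ri}G$ for large $k$. The function $\mathcal B$, extended by $+\infty$, is lower semicontinuous. Comparing $T(x_k)$ with $y_k$ shows that every cluster point of $\{T(x_k)\}$ is a minimizer at $x$, and hence equals $T(x)$.

Next we verify (3.4). Fix $x\in\operatorname{ri}F$ and $y'\in S(x)$. Write $b=\mathcal B(x,\cdot)$, $y=T(x)$, $\zeta=y'-y$ and $M=\max|f|$. Optimality of $y$ and convexity of $f(x,\cdot)$ give
$$f(x,y')-f(x,y)+\mu\,b'(y)\zeta\ge0.\tag{5.1}$$
Thus $b'(y)\zeta\ge-2M/\mu$. By (B1), $b'(y+\zeta/2)\zeta\le2\nu$. Applying (B3) to $\zeta/2$, we obtain
$$\|\zeta\|_y-2\le\frac{\|\zeta\|_y^2}{2+\|\zeta\|_y}\le2\nu+\frac{2M}\mu.$$
Put $\Lambda=2+2\nu+2M/\mu$. By (B2), $y-\zeta/\Lambda\in\operatorname{cl}S(x)\subset F$. Hence $w(y,y')\ge1/(1+\Lambda)$.

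Proposition 3.1 with $R=S$, followed by Brouwer's theorem, gives a fixed point $x_\mu$ of $T$. The fixed points of $T$ are exactly the points described in the statement. At such a point, (5.1) and (B1) give $f(x_\mu,y')\ge-\nu\mu$ for all $y'\in S(x_\mu)$. The last assertion follows from Definition 2.1. ∎

We turn to exterior penalties. A *penalty function for $S$* is a continuous $p:X_1\times X_1\to\mathbb R_+$ that is convex in its second variable and vanishes exactly on the graph of $S$. A *penalty sequence* is a sequence $\{x_k\}\subset X_1$ such that, for some $\rho_k\to+\infty$ and $\epsilon_k\to0$,
$$f(x_k,y)+\rho_k\big(p(x_k,y)-p(x_k,x_k)\big)\ge-\epsilon_k\qquad\forall y\in X_1.\tag{5.2}$$

Every closed map $S$ with nonempty convex values has a penalty function. One example is
$$p(x,y)=\sum_{j\ge1}2^{-j}\max_{|a|\le1}\ \min_{(x',y')\in\operatorname{gph}S}\big(\langle a,y-y'\rangle+j|x-x'|\big).$$
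Each maximum is continuous, convex in $y$, between $0$ and $\operatorname{diam}X_1$, and zero on the graph. If $y\notin S(x)$, strict separation and compactness of the graph make it positive for large $j$.

**Theorem 5.2.** *Let $S$ be closed with nonempty convex values, and put $S^*(x)=\operatorname{conv}(\{x\}\cup S(x))$. The following are equivalent.*

(i) *$S^*$, as a map on $X_1$, is lower semicontinuous at each point of $X_2$.*

(ii) *For all scalar admissible data and every penalty function for $S$, all cluster points of penalty sequences are solutions.*

*Proof.* Assume (i), and let a subsequence of a penalty sequence, again denoted $\{x_k\}$, converge to $x$. Testing (5.2) with a point of $S(x_k)$ shows that $\rho_kp(x_k,x_k)$ is bounded. Hence $x\in X_2$.

For $y\in S(x)$, choose $y_k\in S^*(x_k)$ with $y_k\to y$. Convexity gives $p(x_k,y_k)\le p(x_k,x_k)$. Thus $f(x_k,y_k)\ge-\epsilon_k$, and in the limit $f(x,y)\ge0$.

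Suppose that (i) fails at $\bar x\in X_2$. There are $\bar y\in S(\bar x)$, $\sigma>0$ and distinct points $x_k\to\bar x$, $x_k\ne\bar x$, such that every $S^*(x_k)$ misses
$$V=\{y\in X_1:|y-\bar y|\le \sigma\}.$$
Let $\widetilde S$ equal $S^*$ at the points $x_k$ and $S$ elsewhere. This map is closed, because $S(\bar x)$ is convex and contains $\bar x$. Take penalty functions $\tilde p$ for $\widetilde S$ and $p_0$ for $S$.

Choose $\rho_k\ge k$ with $\rho_k\tilde p(x_k,\cdot)\ge1$ on $V$. By Tietze's theorem there is a continuous $\gamma\ge0$ on $X_1$ with $\gamma(x_k)=1/(k\rho_k)$. Then
$$p(x,y)=\tilde p(x,y)+\gamma(x)p_0(x,y)$$
is a penalty function for $S$.

Let $J(y)=\min\{|y-\bar y|/\sigma,1\}$ and $f(x,y)=J(y)-J(x)$. We have $f(x_k,\cdot)\ge-1$ on $V$ and $f(x_k,\cdot)=0$ off $V$. So (5.2) holds with $\epsilon_k=p_0(x_k,x_k)/k$. But $f(\bar x,\bar y)=-1$, and (ii) fails. ∎

Since $S^*=S$ on $X_2$, the conditions in Theorems 4.2 and 5.2 differ only in whether a fixed point is approached within $X_2$ or within $X_1$. The last example shows that this difference matters even when the penalty is jointly convex and the subproblems are solved exactly.

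**Example 5.1.** Let
$$X_1=\{x\in\mathbb R^3:x_1^2\le x_2\le1,\ 0\le x_3\le1\},\qquad f(x,y)=(x_1+x_3)-(y_1+y_3).$$
Define
$$q(x,y)=\sqrt{4x_1^2+(x_2+y_3-1)^2}-(x_2-y_3+1),\qquad p(x,y)=y_2^2+\max\{q(x,y),0\}.$$
The function $p$ is jointly convex, and it is a penalty function for
$$S(x)=\{(0,0,t):0\le t\le1,\ x_1^2\le x_2(1-t)\}.$$
Every value of $S$ contains the origin. The set $X_2$ is the segment $\{(0,0,t):0\le t\le1\}$, and $S(x)=X_2$ on this segment. By Corollary 4.1 the problem is LP well-posed in all four senses. Its unique solution is $(0,0,1)$.

Consider (5.2) with zero error and parameter $\rho\ge16$. It says that $x$ minimizes
$$y\mapsto(-y_1+\rho y_2^2)+(-y_3+\rho\max\{q(x,y),0\})$$
over $X_1$. The two parts can be minimized separately. The first forces $(x_1,x_2)=(a,a^2)$, where $a=(4\rho)^{-1/3}\le\frac14$.

For this $x$, the convex function $y_3\mapsto q(x,y)$ vanishes at $0$ and has derivative $2a^2/(1+a^2)$ there. Since
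$$\rho\,\frac{2a^2}{1+a^2}=\frac1{2a(1+a^2)}>1,$$
the second part forces $x_3=0$. The penalized problem thus has the unique solution $(a,a^2,0)$. As $\rho\to\infty$, it converges to the origin, where $\phi=1$.
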